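\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\br}{\hat\beta^{\mathrm R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Label-aware sketching in ridgeless regression:\\ When downsampling can replace the ridge penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

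\begin{document}
\maketitle

\begin{abstract}
Downsampling regularizes the ridgeless least squares estimator. We ask whether it can do as well as the optimal ridge penalty when the retained observations and their weights may depend on the whole dataset. For Gaussian data with $n$ observations, $p$ features and $p/n\to\phi$, the answer changes at an explicit threshold $\phi_*\in(1/2,1)$. Below it, an unpenalized weighted fit to $p+1$ observations equals the optimally tuned ridge estimator exactly. Above it, every choice of observations and weights has an excess risk. Near the threshold the smallest excess risk is $(C_*+o(1))(\phi-\phi_*)^3$, and we compute $C_*$. Both facts come from a criterion that covers every estimator computed from the sufficient statistics. With high probability, such an estimator is a weighted least squares fit if its classical $F$ statistic lies below an elementary function of $\phi$, and is not one if the statistic lies above.
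\end{abstract}

\tableofcontents

\section{Introduction}

Large datasets are often reduced or reweighted before a model is fitted. This saves computation, and it also changes the statistical behavior of the fit. Weights on training examples are now optimized directly for test performance \cite{Driss}, so it is useful to know what the best possible weights can achieve.

We study the linear model
\[
Y=X\beta+E,\qquad X=(x_1,\dots,x_n)^\top\in\RR^{n\times p}.
\]
A sketching matrix $S\in\RR^{m\times n}$ replaces the data by $(SX,SY)$. The full-sample and sketched ridgeless estimators are
\[
\hat\beta=X^+Y,\qquad \hat\beta^S=(SX)^+SY,
\]
where $(\cdot)^+$ is the pseudoinverse.

Chen, Zeng, Yang and Sun \cite{Chen} computed the limiting risk of $\hat\beta^S$ when $m\asymp n\asymp p$ and $S$ is oblivious, that is, drawn without looking at the data. They showed that a well chosen sketching size removes the double descent peak, and they proposed comparing this form of regularization with ridge regression. Oblivious sketches can lose that comparison by a wide margin. With isotropic features, $n=2p$, and unit signal and noise variances, their best limiting risk is $1$, whereas ridge attains $\sqrt2-1$. This leaves open whether the loss is due to downsampling itself or to doing it blindly.
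\begin{quote}
\textit{If the observations and their weights are chosen after seeing all features and labels, can a single ridgeless fit match optimally tuned ridge regression? If not, how close can it come?}
\end{quote}
Our contributions, all for Gaussian data, are as follows.
\begin{enumerate}
\item We find a sharp threshold $\phi_*\in(1/2,1)$ for $p/n$. Below it, downsampling reproduces ridge exactly. Above it, no selection or weighting rule approaches the ridge risk, whatever its computational cost.
\item Below the threshold, the smallest optimal sketching size is exactly $p+1$. This is the interpolation threshold, where the risk of oblivious sketches diverges.
\item Just above the threshold, the optimal excess risk is cubic in $\phi-\phi_*$. We determine the leading constant, although the underlying optimization is nonconvex.
\item The threshold and the cubic law hold for every target computed from the sufficient statistics, for every covariance and coefficient vector. In particular, with more than two observations per feature, the posterior mean under any prior is a weighted least squares fit.
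\item For sketches that mix rows, the threshold moves to $1$. Beyond it we find the exact optimal risk over all sketching matrices under isotropic features.
\end{enumerate}

\subsection{Related work}

\paragraph{Sketching as regularization}
Exact risks of oblivious sketches are given in \cite{DL,Chen}. Averaging many subsampled ridgeless fits recovers the ridge risk as the ensemble grows \cite{PD,WS}. We use a single fit.

\paragraph{Data selection}
High-dimensional risk formulas are available for rules that score each observation with a given surrogate model \cite{KMT,DPA}. We optimize over all rules. Hanneke, Moran, Shlimovich and Yehudayoff \cite{HMSY} also let the selector see the whole dataset, and show that $2p$ weighted observations suffice to match the optimal training loss. Smaller budgets and unweighted selection are studied in \cite{Zhang,Borodow}. The benchmark in these works is ordinary least squares, which is itself a weighted fit. A regularized estimator need not be one, even with all $n$ observations.

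\paragraph{Linear separability}
The geometry of weighted fits is classical \cite{BT}; see also the sign-cone and adjacent-basis lemmas of \cite{Zhang}. A generic vector is a weighted fit exactly when the signs of its residuals are not linearly separable, that is, when it has positive regression depth \cite{RH}. Separability thresholds are known for random labels \cite{Cover}, logistic labels \cite{CS} and other binary models \cite{TY}. The residual signs of a \emph{deterministic} target follow a probit model, so the part $\phi\le1/2$ of our curve is the probit threshold in different coordinates. The signs of fitted residuals are dependent, and the ridge threshold lies on the part $\phi>1/2$, which those results do not reach.

The cubic law comes from a weighted version of the Gardner--Derrida problem of minimizing the errors of a perceptron above capacity \cite{GD}. Stojnic \cite{Stojnic} used Gordon's inequality to turn the replica symmetric prediction for that problem into a one-sided bound, and our lower bound follows this idea. The prediction is not expected to be exact above capacity \cite{MEZ}. Our main technical step is a matching upper bound to leading order.

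\paragraph{Paper overview}
Section \ref{sec:pre} fixes the setting. Section \ref{sec:iso} treats isotropic features, and Section \ref{sec:cor} states the general results. Section \ref{sec:prac} explains how to compute the sketch. Sections \ref{sec:ext} and \ref{sec:con} give extensions and open questions. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Sampling sketches}

\begin{definition}[Sampling sketch]
A sampling sketch of size $m$ is a matrix $S\in\RR^{m\times n}$ with exactly one nonzero entry in each row and at most one in each column. For $m=0$ we set $\hat\beta^S=0$.
\end{definition}

For such a sketch $S^\top S=\diag(w)$, where $w\ge0$ has $m$ positive entries. The estimator $\hat\beta^S$ is the minimum-norm minimizer of $\sum_iw_i(y_i-x_i^\top b)^2$. Pruning, sampling with or without replacement, and importance weighting all have this form. Both the positions and the values of the entries may depend on $(X,Y)$.

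\subsection{Out-of-sample prediction risk}

Let $\Sigma$ be the feature covariance and $\|b\|_\Sigma^2=b^\top\Sigma b$. Since $S$ may depend on the labels, we condition on them and define
\[
R(S)=\EE\big[\|\hat\beta^S-\beta\|_\Sigma^2\mid X,Y,S\big].
\]
For an oblivious sketch, averaging over $Y$ gives the risk $R_{(S,X)}$ of \cite{Chen}. Under the two assumptions below, the posterior mean of $\beta$ is the optimally tuned ridge estimator
\[
\br=(X^\top X+n\lambda I_p)^{-1}X^\top Y,\qquad \lambda=\frac{p\sigma^2}{n\alpha^2}.
\]
Hence every sketch computed from the data, possibly with extra randomness, satisfies
\[
R(S)=\sigma^2\tr\big[\Sigma(X^\top X+n\lambda I_p)^{-1}\big]+\|\hat\beta^S-\br\|_\Sigma^2 .
\]
The first term is the risk of ridge. We call the second term the \emph{excess risk}, and write $\Delta_n$ for its infimum over sampling sketches of all sizes.

\subsection{Assumptions}

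\begin{assumption}[Gaussian data]\label{as:1}
$X=Z\Sigma^{1/2}$, where $Z$ has independent $N(0,1)$ entries and $\Sigma$ is deterministic and positive definite. The noise is $E\sim N(0,\sigma^2I_n)$ with $\sigma>0$. The objects $Z,E,\beta$ are independent, and $p/n\to\phi\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Random $\beta$ and bounded spectrum]\label{as:2}
$\beta\sim N(0,\alpha^2I_p/p)$ with $\alpha>0$. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $H$.
\end{assumption}

We write $\SNR=\alpha/\sigma$, and ``w.h.p.'' means with probability tending to one. The statement ``$U_n\approx u(\epsilon)$ as $\epsilon\downarrow0$'' takes $n\to\infty$ first: for every $\delta>0$ there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, w.h.p.\ $|U_n/u(\epsilon)-1|\le\delta$.

Our results are expressed through the functions
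\begin{equation}\label{eq:curve}
J(\phi)=\sin(\pi\phi)-\pi\phi\cos(\pi\phi),\qquad F_*(\phi)=\frac{J(1-\phi)}{J(\phi)},\qquad 0<\phi<1.
\end{equation}
Since $J(0)=0$ and $J'(\phi)=\pi^2\phi\sin(\pi\phi)>0$, the function $F_*$ has negative derivative and decreases from $\infty$ to $0$. Also $F_*(1/2)=1$.

\section{A warm-up case: Isotropic features}\label{sec:iso}

When $\Sigma=I_p$, the phase boundary has a closed form.

\begin{theorem}\label{thm:iso}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold with $\Sigma=I_p$ and $\phi<1$. If
\[
\SNR^2>-\pi\phi\cot(\pi\phi)\,\frac{J(\phi)}{J(1-\phi)},
\]
then w.h.p.\ some sampling sketch of size $p+1$ has $\hat\beta^S=\br$. If the reverse strict inequality holds, then there is $c>0$ such that $\Delta_n\ge c$ w.h.p.
\end{theorem}

The condition always holds for $\phi\le1/2$. For $\SNR=1,2,3$ it holds up to $\phi$ about $0.58$, $0.64$ and $0.68$, respectively. In the example of the introduction, looking at the data therefore lowers the best risk of a sampling sketch to $\sqrt2-1$.

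\section{Correlated features}\label{sec:cor}

\subsection{Which estimators are weighted fits?}

We first replace ridge by a general target. Assumption \ref{as:2} is not needed in this subsection.

\begin{definition}[Invariant target]
An invariant target $\tilde\beta\in\RR^p$ is a measurable function of $(X^\top X,X^\top Y,Y^\top Y,\beta)$. For $p<n$, its $F$ statistic is
\[
F_n=\frac{\|X(\hat\beta-\tilde\beta)\|^2/p}{\|Y-X\hat\beta\|^2/(n-p)}.
\]
\end{definition}

Examples include ridge, the lasso, early stopped gradient descent, posterior means, and $\beta$ itself.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Suppose Assumption \ref{as:1} holds with $\phi<1$. For every invariant target and every $\delta>0$, both of the following implications hold w.h.p.
\begin{enumerate}
\item[(i)] If $F_n\le F_*(\phi)-\delta$, then for each $m\in\{p+1,\dots,n\}$ some sampling sketch of size $m$ has $\hat\beta^S=\tilde\beta$.
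\item[(ii)] If $F_n\ge F_*(\phi)+\delta$, then no sampling sketch of size $m\ge1$ has $\hat\beta^S=\tilde\beta$.
\end{enumerate}
\end{theorem}

Let $\cW$ be the set of fits $\hat\beta^S$ from sampling sketches of size $m>p$. Its closure is a union of simplices. Theorem \ref{thm:threshold} says that, for any one invariant target, this union behaves like the classical confidence ellipsoid around $\hat\beta$ with critical value $F_*(\phi)$. The next result measures the distance to $\cW$ from outside.

\begin{theorem}[Cubic law]\label{thm:cubic}
Suppose Assumption \ref{as:1} holds with $\phi<1$, and let $\tilde\beta$ be an invariant target with $F_n\to F\in(F_*(\phi),\infty)$ in probability. Put
\[
\epsilon=\phi-F_*^{-1}(F)>0,\qquad D_n=\inf_{b\in\cW}\|b-\tilde\beta\|_\Sigma^2 .
\]
Then $D_n\ge c\sigma^2$ w.h.p.\ for some $c=c(\phi,F)>0$. Moreover,
\[
D_n\approx\frac{\pi^2}{12}\,\sigma^2\Big(\frac1\phi-1+F\Big)\epsilon^3\qquad\text{as }\epsilon\downarrow0,
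\]
where $\epsilon_0$ can be chosen uniformly for $F$ in a compact subset of $(0,\infty)$.
\end{theorem}

The exponent has a simple explanation. To destroy separability one must change the signs of order $\epsilon n$ residuals. The smallest residuals in that number have size of order $\epsilon$, so their squares sum to order $\epsilon^3n$. The constant is more delicate, because the best residuals to change also depend on the separating hyperplanes.

\subsection{Optimal sketches and optimal sketching size}

Let $\nu=\nu(\phi)$ be the positive solution of the first equation below, and define $F_{\mathrm R}$ by the second:
\begin{equation}\label{eq:nu}
\frac1\phi=\frac{1}{\SNR^2\,\nu}+\int\frac{x}{\nu+x}\,dH(x),\qquad F_{\mathrm R}(\phi)=\int\frac{\nu}{\nu+x}\,dH(x).
\end{equation}
The right side of the first equation decreases from $\infty$ to $0$ in $\nu$. So $\nu$ is unique, and $F_{\mathrm R}$ is smooth and increasing with values in $(0,1)$. Hence there is a unique $\phi_*\in(1/2,1)$ with
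\[
F_{\mathrm R}(\phi_*)=F_*(\phi_*).
\]

\begin{theorem}\label{thm:ridge}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(i)] If $\phi<\phi_*$, then w.h.p., for each $m\in\{p+1,\dots,n\}$, some sampling sketch of size $m$ has $\hat\beta^S=\br$.
\item[(ii)] For every $\phi$ there is $c>0$ such that w.h.p.\ all sampling sketches of size $m\le p$ have excess risk at least $c$.
\item[(iii)] If $\phi>\phi_*$ and $\phi\ne1$, then there is $c>0$ such that $\Delta_n\ge c$ w.h.p.
\item[(iv)] As $\phi\downarrow\phi_*$, we have $\Delta_n\approx C_*(\phi-\phi_*)^3$, where
\[
C_*=\frac{\pi^2\sigma^2}{12}\Big(\frac1{\phi_*}-1+F_*(\phi_*)\Big)\Big(1+\frac{F_{\mathrm R}'(\phi_*)}{|F_*'(\phi_*)|}\Big)^3 .
\]
\end{enumerate}
\end{theorem}

Below the threshold, one additional observation thus takes the best excess risk from a positive constant at $m=p$ to zero at $m=p+1$.

\section{A practical procedure}\label{sec:prac}

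Suppose $p<n$. Compute an invariant target $\tilde\beta$ and its residuals $r=Y-X\tilde\beta$, and use linear programming to find a vertex of
\[
\Big\{w\ge0:\ \sum_iw_ir_ix_i=0,\ \sum_iw_i=1\Big\}.
\]
There are $p+1$ equality constraints, so a vertex has at most $p+1$ positive entries. Almost surely it has exactly $p+1$, since no residual vanishes and any $p$ feature vectors are independent. The first constraint is the weighted normal equation, so these observations and weights reproduce $\tilde\beta$. If the program is infeasible, no nonempty sampling sketch does.

This procedure does not speed up the computation of the target. It stores the effect of regularization in a small weighted dataset, from which plain least squares recovers it.

\section{Extensions}\label{sec:ext}

\subsection{General priors and oracle weights}

\begin{corollary}\label{cor:prior}
Suppose Assumption \ref{as:1} holds.
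\begin{enumerate}
\item[(i)] Let $\beta$ have any prior with finite mean. If $\phi<1/2$, then w.h.p.\ $\EE[\beta\mid X,Y]=\hat\beta^S$ for some sampling sketch of size $p+1$. The constant $1/2$ cannot be increased.
\item[(ii)] As $\phi\downarrow1/2$, we have $\inf_{b\in\cW}\|b-\beta\|_\Sigma^2\approx\frac{\pi^2}{6}\sigma^2(\phi-\frac12)^3$.
\end{enumerate}
\end{corollary}

Part (ii) describes weights chosen with knowledge of $\beta$, as with an unlimited validation set.

\subsection{Sketches that mix rows}

\begin{theorem}\label{thm:mix}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(i)] If $p<n$, then almost surely $\br=\hat\beta^S$ for some $S\in\RR^{p\times n}$ with two nonzero entries in each row.
\item[(ii)] If $\phi>1$ and $\Sigma=I_p$, the smallest excess risk over all matrices $S$ converges in probability to
\[
\frac14\Big(\sqrt\rho-\sqrt{\rho-4\sigma^2/\nu}\Big)^2>0,\qquad \rho=\frac{\alpha^2}{\phi}+\frac{\sigma^2}{\phi-1}.
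\]
\end{enumerate}
\end{theorem}

Under isotropic features there are therefore three regimes. Weighting observations matches ridge for $\phi<\phi_*$. Mixing observations is necessary and sufficient for $\phi_*<\phi<1$. No sketch matches ridge for $\phi>1$.

\section{Conclusions and Discussions}\label{sec:con}

Downsampling with data-dependent weights can replace the optimal ridge penalty up to an explicit aspect ratio, which always lies strictly inside the underparameterized regime. Past that ratio it fails, at first only by a cubic amount.

Several questions remain. We have not determined the limit of $\Delta_n$ at a fixed $\phi>\phi_*$, nor shown that it exists. Our proofs use the rotational invariance of Gaussian data, so they do not cover the more general feature distributions of \cite{Chen}. We also place no bound on the weights, and it would be useful to know how the threshold moves when their ratios are bounded.

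\appendix
\section*{Appendix}

\paragraph{Overview}
Appendix \ref{app:red} reduces the distance to $\cW$ to the cost of changing residual signs. Appendix \ref{app:flip} computes that cost. Appendix \ref{app:main} deduces the results of the main text.

We write $d(\cdot,\cdot)$ for Euclidean distance, $P_L$ for the projection onto $L$, and $x=x_+-x_-$ with $x_\pm\ge0$. For a set $T$ of rows, $Z_T$ is the corresponding submatrix, and $x_T$ is $x$ with its other entries set to zero. Matrix norms are spectral norms. For $k\le l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt l$ with probability at least $1-2e^{-s^2/2}$ \cite{DS}. In Appendices \ref{app:red} and \ref{app:flip}, Assumption \ref{as:1} holds with $\phi<1$, so all standard Gaussian matrices there have norm at most $3\sqrt n$ w.h.p.

\section{Reduction to residual signs}\label{app:red}

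\subsection{The set of weighted fits}

Almost surely, any $p$ rows of $X$ are independent, and so are any $p+1$ rows of $(X,Y)$. We work on this event and put $r(b)=Y-Xb$. The next lemma is classical in substance \cite{BT,Zhang}.

\begin{lemma}\label{lem:geo}
A vector $b$ lies in $\overline\cW$ if and only if some $v\ne0$ satisfies $X^\top v=0$ and $v_ir_i(b)\ge0$ for all $i$. If in addition no $r_i(b)$ vanishes, then $b$ is the fit of a sampling sketch of each size $m\in\{p+1,\dots,n\}$.
\end{lemma}

\begin{proof}
If $b\in\cW$ has weights $w$, take $v_i=w_ir_i(b)$. This vector is nonzero because no $b$ interpolates $p+1$ observations. Normalizing $v$ and using compactness extends the conclusion to $\overline\cW$.

Conversely, choose such a $v$ with minimal support $B$. Then $|B|\ge p+1$. If $|B|>p+1$, some vector of $\ker X^\top$ supported on $B$ is not parallel to $v$. Moving along it until a coordinate first vanishes contradicts minimality. So $|B|=p+1$.

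The map $b'\mapsto(v_ir_i(b'))_{i\in B}$ is an affine bijection onto the hyperplane with coordinate sum $\ip vY=\sum_iv_ir_i(b)>0$. Thus $b$ is in the closure of the open simplex on which all these coordinates are positive. Each $b'$ in that simplex is the fit with weights $v_i/r_i(b')$, $i\in B$.

If no $r_i(b)$ vanishes, then $b$ is in the open simplex. The vectors $r_i(b)x_i$, $i\in B$, span $\RR^p$ and have a strictly positive linear dependence, so every vector of $\RR^p$ is a strictly positive combination of them. We may therefore give weight one to any further rows and cancel their contribution to the normal equations.
\end{proof}

Fix an invariant target and let $r=r(\tilde\beta)$. For an orthogonal matrix $O$, the map $(X,Y,\beta)\mapsto(OX,OY,\beta)$ preserves the joint law, fixes $\tilde\beta$ and $F_n$, and sends $r$ to $Or$. Hence $r/\|r\|$ is uniform on the sphere, and almost surely no $r_i$ vanishes. Define
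\[
a_i=\frac{\sqrt n\,|r_i|}{\|r\|},\qquad L=\col\big(\diag(\operatorname{sign}r)X\big),\qquad \cost(T)=\frac{\|a_T\|^2}{n}=\frac{\|r_T\|^2}{\|r\|^2},
\]
and the \emph{flip cost}
\[
\Gamma_n=\min\big\{\cost(T):\text{ some }v\in L^\perp\setminus\{0\}\text{ has }v_i\ge0\text{ for all }i\notin T\big\}.
\]
By Lemma \ref{lem:geo}, $\tilde\beta\in\cW$ if and only if $\Gamma_n=0$.

Stiemke's lemma states that a subspace contains no nonzero nonnegative vector exactly when its orthogonal complement contains a strictly positive vector. Apply it in $\RR^{T^c}$ to $\{u\in L:u_T=0\}$, whose complement there is the coordinate projection of $L^\perp$. This gives
\begin{equation}\label{eq:alt}
\{u\in L:u\ge0,\ u_T=0\}=\{0\}\quad\Longrightarrow\quad\Gamma_n\le\cost(T).
\end{equation}

\subsection{From the flip cost to the distance}

Given $\delta\in(0,1/3]$, there is $\eta>0$, depending only on $\delta$ and a lower bound for $\phi$, such that the following hold w.h.p. Any smaller $\eta$ also works.
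\begin{enumerate}
\item[(R1)] If $|T|\le4\eta n$, the singular values of $Z_T$ lie in $[(1-\delta)\sqrt p,(1+\delta)\sqrt p]$.
\item[(R2)] If $\cost(T)\le\eta^3$, then $|T\cup\{i:a_i\le\eta\}|\le2\eta n$.
\end{enumerate}
Property (R1) is a union bound over $T$. For (R2), w.h.p.\ at most $\eta n$ indices have $a_i\le\eta$, and such a set $T$ contains at most $\eta n$ others. Both properties also hold for $\phi\ge1$ whenever $r/\|r\|$ is uniform.

\begin{lemma}\label{lem:transfer}
W.h.p.\ $D_n\ge\Gamma_n\|r\|^2/(9n)$. For each $\delta\in(0,1/3]$ there is $\gamma_0>0$, depending only on $\delta$ and a lower bound for $\phi$, such that w.h.p.
\[
\Gamma_n\le\gamma_0\quad\Longrightarrow\quad\frac{\Gamma_n}{(1+\delta)^2}\le\frac{pD_n}{\|r\|^2}\le\frac{\Gamma_n}{(1-\delta)^2}.
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} We use a dual form of the interpolation argument of \cite{CT}. Take $\gamma_0\le\eta^3/4$ and let $T,v$ attain $\Gamma_n$. Put $K=T\cup\{i:a_i\le\eta\}$ and $k=\lfloor2\eta n\rfloor$, so that $|K|\le k$.

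For $x\in\RR^n$, split $K^c$ into blocks $B_1,B_2,\dots$ of size $k$ (the last may be smaller) in decreasing order of $|x_i|$. Then $\sum_{j\ge2}\|x_{B_j}\|\le\|x_{K^c}\|_1/\sqrt k$, and (R1) gives
\[
(1-\delta)\sqrt p\,\|x_K\|\le\|Z^\top x_{K\cup B_1}\|\le\|Z^\top x\|+(1+\delta)\sqrt{p/k}\,\|x_{K^c}\|_1 .
\]
Therefore
\[
\ip{x}{r_T}\le\rho_1\|Z^\top x\|+\rho_2\|x_{K^c}\|_1,\qquad\rho_1=\frac{\|r_T\|}{(1-\delta)\sqrt p},\quad\rho_2=\frac{2\|r_T\|}{\sqrt k}.
\]
The right side is the support function of the compact convex set $\{Z\theta+e:\|\theta\|\le\rho_1,\ e_K=0,\ \|e\|_\infty\le\rho_2\}$. So $r_T=Z\theta+e$ for some such $\theta$ and $e$.

The vector $b=\tilde\beta+\Sigma^{-1/2}\theta$ has residual $r_{T^c}+e$, which vanishes on $T$. It has the signs of $r$ off $T$, because $\rho_2\le\eta\|r\|/\sqrt n<|r_i|$ for $i\notin K$. Lemma \ref{lem:geo}, applied with $\diag(\operatorname{sign}r)v$, gives $b\in\overline\cW$. Hence $D_n\le\rho_1^2$.

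\emph{Lower bounds.} Let $b\in\overline\cW$ attain $D_n$, and now let $T=\{i:r_i(b)r_i\le0\}$. Lemma \ref{lem:geo} gives $\Gamma_n\le\cost(T)$. On $T$ we have $|r_i|\le|x_i^\top(b-\tilde\beta)|$, so
\[
\Gamma_n\|r\|^2\le\|r_T\|^2\le\|Z_T\|^2D_n\le9nD_n .
\]
If $\Gamma_n\le\gamma_0$, the upper bound on $D_n$ yields $\cost(T)\le21\gamma_0n/p$. This is at most $\eta^3$ for small $\gamma_0$. Then (R2) and (R1) give $\|Z_T\|^2\le(1+\delta)^2p$.
\end{proof}

\subsection{The law of the subspace}

For $\kappa\ge0$ let $A_\kappa=I_n+(\kappa-1)aa^\top/n$. This map multiplies the direction $a$ by $\kappa$ and fixes $a^\perp$.

\begin{lemma}\label{lem:law}
Let $G$ be an $n\times p$ standard Gaussian matrix independent of the data. There is a function $F_n^0$ of $(a,G)$, with the $F_{p,n-p}$ distribution, such that
\[
(a,F_n,L)\overset{d}{=}\big(a,F_n,\col(A_{\kappa_n}G)\big),\qquad\kappa_n^2=F_n/F_n^0 .
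\]
\end{lemma}

\begin{proof}
For a $p$-dimensional subspace $M$ put $\chi(M)=\frac{n-p}{p}\|P_Ma\|^2/\|P_{M^\perp}a\|^2$. Then $\chi(L)=F_n$. Given $(r,F_n)$, the law of $L$ is invariant under the orthogonal maps fixing $a$. These maps act transitively on each level set of $\chi$, so the two properties determine the conditional law.

Set $F_n^0=\chi(\col G)$. In an orthonormal basis starting with $a/\sqrt n$, let $g_1^\top$ be the first row of $G$ and $G'$ the remaining rows. The Sherman--Morrison formula gives
\[
\chi(\col(A_\kappa G))=\tfrac{n-p}{p}\,\kappa^2g_1^\top(G'^\top G')^{-1}g_1=\kappa^2F_n^0 .
\]
So $\col(A_{\kappa_n}G)$ has the same two properties.
\end{proof}

\section{The flip cost}\label{app:flip}

\begin{proposition}\label{prop:flip}
Let $L=\col(A_{\kappa_n}G)$, where $\kappa_n\ge0$ is any random sequence with $\kappa_n^2\to F\in(0,\infty)$ in probability. Put $\phi_0=F_*^{-1}(F)$ and $\epsilon=\phi-\phi_0$.
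\begin{enumerate}
\item[(a)] If $\epsilon<0$, then w.h.p.\ $L$ contains no nonzero nonnegative vector.
\item[(b)] If $\epsilon>0$, then $\Gamma_n\ge c$ w.h.p.\ for some $c=c(\phi,F)>0$.
\item[(c)] $\Gamma_n\approx\pi^2\epsilon^3/12$ as $\epsilon\downarrow0$, uniformly for $F$ in a compact subset of $(0,\infty)$.
\end{enumerate}
\end{proposition}

Throughout the proof, $\kappa=\sqrt F$ and $A=A_\kappa$. Note that $A^{-1}=A_{1/\kappa}$, $A^2=A_F$ and $\|A_{\kappa_n}-A\|=o_P(1)$.

\subsection{Two tools}

\begin{lemma}[Gordon's inequality]\label{lem:gordon}
Let $G\in\RR^{k\times l}$, $g\in\RR^k$ and $h\in\RR^l$ have independent $N(0,1)$ entries. For compact $\Theta\subset\RR^l$, closed $U\subset\RR^k$ and real $s$,
\[
\PP\Big(\min_{\theta\in\Theta}d(G\theta,U)\le s\Big)\le2\,\PP\Big(\min_{\theta\in\Theta}\big\{d(-\|\theta\|g,U)-\ip h\theta\big\}\le s\Big).
\]
\end{lemma}

This is the min--max inequality of \cite{Gordon} for $\ip{v}{G\theta-u}$, minimized over $(\theta,u)$ and maximized over unit vectors $v$. The factor $2$ removes Gordon's auxiliary scalar variable, as in \cite{TOH}. An unbounded $U$ is exhausted by compact subsets. No convexity is required. We always apply the lemma conditionally on the variables that define $\Theta$ and $U$, and then average.

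Let $N$ be standard normal, and let $V$ be the absolute value of an independent standard normal. If $g\sim N(0,I_n)$ is independent of $a$, the empirical law of the pairs $(g_i,a_i)$ converges in probability to that of $(N,V)$, together with all moments. The next lemma is the source of the curve \eqref{eq:curve}.

\begin{lemma}\label{lem:moreau}
Let $t=-\cot(\pi\phi_0)$, $\zeta=g+ta$ and $\tau=J(\phi_0)/(\pi\sin(\pi\phi_0))$. Then $\ip{a}{\zeta_+}/n\to\tau$ in probability, and
\[
\|g-A\zeta_++A^{-1}\zeta_-\|=o_P(\sqrt n),\qquad\|A\zeta_+\|^2=\ip{g}{A\zeta_+}+o_P(n)=\phi_0n+o_P(n).
\]
\end{lemma}

\begin{proof}
Write $(N,V)=\varrho(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ is uniform on $(0,\pi)$ and independent of $\varrho$, and $\EE\varrho^2=2$. With $x=\pi\phi_0$ we have $N+tV=\varrho\sin(x-\vartheta)/\sin x$. Hence
\[
\EE V(N+tV)_+=\frac{2}{\pi\sin x}\int_0^x\sin\vartheta\,\sin(x-\vartheta)\,d\vartheta=\tau,\qquad
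\EE V(N+tV)_-=\frac{J(1-\phi_0)}{\pi\sin x}=F\tau .
\]
Subtracting gives $t=(1-F)\tau$. Therefore
\[
A\zeta_+-A^{-1}\zeta_-=\zeta+\big\{(\kappa-1)\tau-(\kappa^{-1}-1)F\tau+o_P(1)\big\}a=g+o_P(1)\,a .
\]
The two vectors on the left are orthogonal and $\ip ga=o_P(n)$. So $\|A\zeta_+\|^2$, $\ip{g}{A\zeta_+}$ and $\ip g{\zeta_+}$ agree up to $o_P(n)$. Finally, Gaussian integration by parts gives $\EE N(N+tV)_+=\PP(N+tV>0)=\phi_0$.
\end{proof}

\subsection{Proof of part (a)}

Let $Q_0=\{z:Az\ge0\}$. For $z\in Q_0$ we have $\ip{g+z}{A\zeta_+}\ge\ip{g}{A\zeta_+}$. Thus $d(-g,Q_0)\ge\sqrt{\phi_0n}-o_P(\sqrt n)$. Since $\|h\|^2/n\to\phi<\phi_0$, Lemma \ref{lem:gordon} gives $\min_{\|\theta\|=1}d(G\theta,Q_0)\ge c\sqrt n$ w.h.p. But a unit vector with $A_{\kappa_n}G\theta\ge0$ would have
\[
d(G\theta,Q_0)\le\|A^{-1}\|\,\|A_{\kappa_n}-A\|\,\|G\|=o_P(\sqrt n).
\]

\subsection{Proof of part (b) and the lower bound in part (c)}

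Fix $\gamma,\mu>0$. Let $\Theta$ be the compact set of unit vectors $Av$ for which $v\ge0$ outside some set $T$ with $\cost(T)\le\gamma$. For such $v$ and $T$ put $y=(\zeta_-)_T$. Then $\ip{\zeta_-}v\ge\ip yv$ and $\ip{\zeta_+}y=0$. By Lemma \ref{lem:moreau}, uniformly over $\Theta$,
\[
\ip g{Av}\le\ip{A\zeta_+-A^{-1}y}{Av}+o_P(\sqrt n)\le\big(\phi_0n+\|A^{-1}y\|^2\big)^{1/2}+o_P(\sqrt n).
\]
Since $\ip ay^2\le\gamma n\|y\|^2$, we have $\|A^{-1}y\|^2\le(1+\gamma/F)\|y\|^2$. Also,
\[
\frac{\|y\|^2}{n}\le\frac\gamma{\mu^2}+\frac1n\sum_{i=1}^n\Big((\zeta_i)_-^2-\frac{a_i^2}{\mu^2}\Big)_+=\frac\gamma{\mu^2}+\Psi(\mu)+o_P(1),
\]
where $\Psi(\mu)=\EE\big((N+tV)_-^2-V^2/\mu^2\big)_+$. Suppose that
\begin{equation}\label{eq:suff}
(1+\gamma/F)\big(\gamma/\mu^2+\Psi(\mu)\big)<\epsilon .
\end{equation}
Then w.h.p.\ $\max_{\Theta}\ip g\theta\le\sqrt{\phi'n}$ for some $\phi'<\phi$. Lemma \ref{lem:gordon}, applied to $G^\top$ with $U=\{0\}$, gives $\min_\Theta\|G^\top\theta\|\ge c\sqrt n$ w.h.p. On the other hand, if $v\in L^\perp$ and $\|Av\|=1$, then $\|G^\top Av\|=\|G^\top(A-A_{\kappa_n})v\|=o_P(\sqrt n)$, uniformly in $v$. So \eqref{eq:suff} implies $\Gamma_n>\gamma$ w.h.p.

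Substitute $V=\mu x$ and use $\EE N_-^3=\sqrt{2/\pi}$. As $\mu\downarrow0$, uniformly for bounded $t$,
\[
\frac{\Psi(\mu)}{\mu}\longrightarrow\sqrt{\frac2\pi}\;\EE\int_0^\infty(N_-^2-x^2)_+\,dx=\frac4{3\pi}.
\]
Dominated convergence applies because, for $|t|\mu\le1/2$, the integrand is at most $4N^2$ and vanishes for $x>2|N|$.

For part (b), choose $\mu$ and then $\gamma$ small enough for \eqref{eq:suff}. For part (c), choose $\mu=\pi\epsilon/2$ and $\gamma=(1-\delta)\pi^2\epsilon^3/12$. The left side of \eqref{eq:suff} is then $(1-\delta/3+o(1))\epsilon$ as $\epsilon\downarrow0$.

\subsection{Proof of the upper bound in part (c)}

We set aside the rows with small residuals. The other rows confine all separating directions to a small neighborhood of one vector $\theta_0$. The rows set aside are independent of $\theta_0$, and we choose which of them to flip from their margins along $\theta_0$.

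Fix $\delta\in(0,1)$. Since $\EE N_+^3=\sqrt{2/\pi}$, we can choose $M$ so large that
\begin{equation}\label{eq:M}
\sqrt{2/\pi}\;\EE\big[N^2\min\{M,(1+\delta)\pi N_+/2\}\big]>1+\delta/2 .
\end{equation}
Below, $\epsilon$ is small and fixed, and all estimates hold w.h.p. Constants depend only on $\delta$, $M$ and the compact range of $F$. Put
\[
K=\{i:a_i\le M\epsilon\},\qquad q=\PP(V\le M\epsilon)=O(\epsilon),\qquad Q=\{z:(Az)_i\ge0\text{ for all }i\notin K\}.
\]
Then $|K|/n\to q$ and $\|a_K\|=O(\epsilon^{3/2})\sqrt n$.

Let $G^\circ$ be $G$ with the rows in $K$ replaced by independent copies. Suppose $\|\theta\|=1$ and $u=A_{\kappa_n}G\theta\ge0$. Off $K$, the vectors $u$ and $AG^\circ\theta$ differ only in their rank-one terms, and
\[
|\ip a{(G-G^\circ)\theta}|\le6\sqrt n\,\|a_K\|.
\]
On $K$, the rank-one term of $u$ has norm at most $3|\kappa_n-1|\,\|a_K\|$. Hence, for a suitable constant $C$ and all such $\theta$,
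\begin{equation}\label{eq:split}
d(G^\circ\theta,Q)\le s,\qquad\|u_K-G_K\theta\|\le s,\qquad\text{where }s=C\epsilon^{3/2}\sqrt n .
\end{equation}
Here $u_K$ is viewed in $\RR^K$. Define
\[
\Theta=\{\theta:\|\theta\|=1,\ d(G^\circ\theta,Q)\le s\}.
\]
Given $a$, this set is independent of $G_K$. If it is empty, then $\Gamma_n=0$ by \eqref{eq:alt} and \eqref{eq:split}, so we only consider the other case.

\medskip\noindent\emph{Step 1. Distances to $Q$.}
Let $y=(\zeta_+)_{K^c}$ and $y'=(\zeta_+)_K$. Since $\EE[(N+tV)_+^2\mid V]=1/2+O(V)$ for $V\le1$,
\[
\|y'\|^2/n=q/2+O(\epsilon^2),\qquad\ip a{y'}/n=O(\epsilon^2).
\]
Using $A^2=I_n+(F-1)aa^\top/n$ and Lemma \ref{lem:moreau}, we obtain
\[
\ip{Ay}{Ay'}/n=O(\epsilon^2),\qquad\|Ay\|^2/n=\phi_0-q/2+O(\epsilon^2).
\]
Put $z_0=Ay-g$. It equals $A^{-1}\zeta_--Ay'$ up to $o_P(\sqrt n)$, so $\ip{Ay}{z_0}/n=O(\epsilon^2)$. Also $\ip a{z_0}/n=\ell+O(\epsilon^2)$, where $\ell=\kappa\tau>0$. Every $z\in Q$ has $\ip{Ay}z=\ip y{Az}\ge0$. Expanding $g+z=Ay+(z-z_0)$ gives
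\begin{equation}\label{eq:key}
\frac{\|g+z\|^2}{n}\ge\phi_0-\frac q2-O(\epsilon^2)+\Big(\frac{\ip a{z-z_0}}{n}\Big)^2\qquad\text{for all }z\in Q .
\end{equation}

\medskip\noindent\emph{Step 2. The diameter of $\Theta$ is $O(\epsilon^{1/8})$.}
Let $U=\{z\in Q:|\ip az/n-\ell|\ge\epsilon^{1/4}\}$. By \eqref{eq:key}, $d(-g,U)^2/n\ge\phi+\sqrt\epsilon/2$. Lemma \ref{lem:gordon} then gives $d(G^\circ\theta,U)>\epsilon\sqrt n$ for all unit $\theta$. So the linear functional $\Lambda(\theta)=\ip a{G^\circ\theta}/n$, whose norm is at most $3$, satisfies
\begin{equation}\label{eq:rigid}
\|\theta\|=1,\quad d(G^\circ\theta,Q)\le\epsilon\sqrt n\quad\Longrightarrow\quad|\Lambda(\theta)-\ell|\le2\epsilon^{1/4}.
\end{equation}
Take $\theta,\theta'\in\Theta$ and $x=\theta+\theta'$. By \eqref{eq:rigid}, $\Lambda(x)\ge2\ell-4\epsilon^{1/4}$, so $\|x\|\ge\ell/2$. Since $Q$ is a convex cone, $d(G^\circ x,Q)\le2s$. Hence \eqref{eq:rigid} also applies to $x/\|x\|$, and
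\[
2\ell-4\epsilon^{1/4}\le\Lambda(x)\le(\ell+2\epsilon^{1/4})\|x\| .
\]
Thus $\|\theta-\theta'\|^2=4-\|x\|^2=O(\epsilon^{1/4})$.

\medskip\noindent\emph{Step 3. The width of $\Theta$.}
Let $h\sim N(0,I_p)$ be independent of everything else. We claim that, for a large constant $C'$,
\begin{equation}\label{eq:width}
\max_{\theta\in\Theta}\ip h\theta\le\omega\sqrt n,\qquad\omega^2=q/2+\epsilon+C'\epsilon^{3/2}.
\end{equation}
Condition on $(a,h)$, and apply Lemma \ref{lem:gordon} to $G^\circ$, the cap $\{\|\theta\|=1,\ \ip h\theta\ge\omega\sqrt n\}$ and the set $Q$. Call the comparison vectors $g$ and $h'$. The $p\times2$ matrix $(h,h')$ has squared norm $p+o_P(n)$. So, on the cap,
\[
\ip{h'}\theta^2/n\le\phi-\omega^2+o_P(1)=\phi_0-q/2-C'\epsilon^{3/2}+o_P(1).
\]
By \eqref{eq:key}, $d(-g,Q)-\ip{h'}\theta>s$ throughout the cap if $C'$ is large. Hence w.h.p.\ the cap misses $\Theta$, which proves \eqref{eq:width}.

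\medskip\noindent\emph{Step 4. Choosing the flips.}
Choose $\theta_0\in\Theta$ as a measurable function of $(a,G^\circ)$. Given $(a,G^\circ)$, the vector $f=G_K\theta_0$ is standard Gaussian. With $\mu=(1+\delta)\pi\epsilon/2$, set
\[
T=\{i\in K:a_i\le\mu f_i\},\qquad U_T=\{u\in\RR^K:u\ge0,\ u_T=0\}.
\]
The density of $V$ is at most $\sqrt{2/\pi}$ and tends to this value at zero. The law of large numbers and \eqref{eq:M} give
\begin{align}
\cost(T)&\le\EE[V^2;V\le\mu N]+o_P(1)\le\frac{2\mu^3}{3\pi}+o_P(1)=(1+\delta)^3\frac{\pi^2\epsilon^3}{12}+o_P(1),\label{eq:cost}\\
\frac{d(f,U_T)^2}{n}&=\frac{\|f_-\|^2+\|f_T\|^2}{n}=\frac q2+\EE\big[N^2;V\le\min(M\epsilon,\mu N)\big]+o_P(1)\ge\frac q2+\Big(1+\frac\delta2\Big)\epsilon .\notag
\end{align}

Let $\Xi=\{\theta/\ip\theta{\theta_0}-\theta_0:\theta\in\Theta\}\subset\theta_0^\perp$. By Steps 2 and 3 and $\ip h{\theta_0}=O_P(1)$, all $\xi\in\Xi$ satisfy
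\[
\|\xi\|=O(\epsilon^{1/8}),\qquad\ip h\xi\le(1+O(\epsilon^{1/4}))\,\omega\sqrt n .
\]
Given $(a,G^\circ,f)$, the restriction of $G_K$ to $\theta_0^\perp$ is standard Gaussian. Apply Lemma \ref{lem:gordon} to it, with the sets $\Xi$ and $U_T-f$. The comparison vector $g\in\RR^K$ has norm $O(\sqrt{\epsilon n})$, so the comparison process is at least
\[
d(f,U_T)-\|\xi\|\|g\|-\ip h\xi\ge\sqrt n\Big\{\sqrt{q/2+(1+\delta/2)\epsilon}-\sqrt{q/2+\epsilon}-O(\epsilon^{5/8})\Big\}.
\]
Since $q=O(\epsilon)$, this is at least $c\sqrt{\epsilon n}$, which exceeds $2s$. Hence $d(f+G_K\xi,U_T)>2s$ for all $\xi\in\Xi$. As $U_T$ is a cone and $\ip\theta{\theta_0}\ge1/2$, we get $d(G_K\theta,U_T)>s$ for all $\theta\in\Theta$.

By \eqref{eq:split}, no nonzero $u\in L$ has $u\ge0$ and $u_T=0$. So $\Gamma_n\le\cost(T)$ by \eqref{eq:alt}. Since $\delta$ was arbitrary, \eqref{eq:cost} completes the proof of Proposition \ref{prop:flip}.\qed

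\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:threshold}}

If $A_\kappa z$ is nonnegative and nonzero, then $\kappa\ip az=\ip a{A_\kappa z}>0$. Consequently $A_{\kappa'}z$ is strictly positive for every $\kappa'>\kappa$. We use this monotonicity in the representation of Lemma \ref{lem:law}.

We may assume $\delta<F_*(\phi)$. Put $\kappa_\pm^2=F_*(\phi)\pm\delta/2$. By Proposition \ref{prop:flip}(a), w.h.p.\ $\col(A_{\kappa_-}G)$ contains no nonzero nonnegative vector. By Proposition \ref{prop:flip}(b) and \eqref{eq:alt}, w.h.p.\ $\col(A_{\kappa_+}G)$ contains one.

Since $F_n^0\to1$ in probability, w.h.p.\ the hypothesis of (i) implies $\kappa_n<\kappa_-$. Then $L$ contains no nonzero nonnegative vector, so $\Gamma_n=0$ and Lemma \ref{lem:geo} gives (i).

Likewise, w.h.p.\ the hypothesis of (ii) implies $\kappa_n>\kappa_+$. Then $L$ contains a strictly positive vector, so $\Gamma_n>0$ and $\tilde\beta\notin\cW$. A sketch of size $1\le m\le p$ interpolates its observations, whereas no residual of $\tilde\beta$ vanishes. This gives (ii).\qed

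\subsection{Proof of Theorem \ref{thm:cubic}}

We have $\|r\|^2=\|Y-X\hat\beta\|^2\{1+pF_n/(n-p)\}$. Hence $\|r\|^2/p\to\sigma^2(\phi^{-1}-1+F)$ in probability. Now combine Lemma \ref{lem:law}, Proposition \ref{prop:flip}(b),(c) and Lemma \ref{lem:transfer}.\qed

\subsection{Proofs of Theorems \ref{thm:ridge} and \ref{thm:iso}}

Let $\hat\Sigma=X^\top X/n$ and $r=Y-X\br=n\lambda(XX^\top+n\lambda I_n)^{-1}Y$. Given $X$, the vectors $Y$, $r$ and $\br$ are centered Gaussian with respective covariances
\begin{equation}\label{eq:cov}
\frac{\alpha^2}{p}(XX^\top+n\lambda I_n),\qquad\sigma^2\lambda(XX^\top/n+\lambda I_n)^{-1},\qquad\frac{\alpha^2}{p}\hat\Sigma(\hat\Sigma+\lambda I_p)^{-1}.
\end{equation}
The Marchenko--Pastur theorem for general covariance \cite{Silverstein}, in the notation of \eqref{eq:nu}, states that
\begin{equation}\label{eq:mp}
\frac1n\tr(XX^\top/n+\lambda I_n)^{-1}\to\frac1\nu,\qquad\frac\lambda p\tr(\hat\Sigma+\lambda I_p)^{-1}\to F_{\mathrm R}(\phi).
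\end{equation}
For $\phi<1$, the numerator of $F_n$ is $\|P_{\col X}r\|^2/p$. Its conditional mean is $\sigma^2\lambda\tr(\hat\Sigma+\lambda I_p)^{-1}/p$, and its conditional variance is at most $2\sigma^4/p$. So $F_n\to F_{\mathrm R}(\phi)$ in probability, and Theorem \ref{thm:threshold} gives part (i).

For part (ii), \eqref{eq:cov} shows that w.h.p.
\[
\|r\|^2\ge cn,\qquad\|\br\|\ge c,\qquad\|Y\|^2+\|X\|^2\le Cn .
\]
The directions of $r$ and $Y$ are uniform. So (R1) and (R2) apply with $\delta=1/3$, and $\sum_iy_i^4\le Cn$ w.h.p. A sketch on a set $T$ of at most $p$ rows gives $b=X_T^+Y_T$, which interpolates these rows. There are two cases.
\begin{itemize}
\item If $|T|\le2\eta n$, then (R1) and the Cauchy--Schwarz inequality give $\|b\|\le C\|Y_T\|/\sqrt n\le C'\eta^{1/4}$. For a small fixed $\eta$, this implies $\|b-\br\|\ge c/2$.
\item If $|T|>2\eta n$, then (R2) gives $\eta^3\|r\|^2\le\|r_T\|^2=\|X_T(b-\br)\|^2\le Cn\|b-\br\|^2$.
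\end{itemize}
This proves (ii), with a constant that is locally uniform in $\phi$.

For $\phi>1$, all sampling sketches have size at most $p$, so (iii) follows from (ii). For $\phi_*<\phi<1$, it follows from (ii) and Theorem \ref{thm:cubic}. For $\phi$ close to $\phi_*$, the same two results show that $\Delta_n=D_n$ w.h.p. The function $\epsilon(\phi)=\phi-F_*^{-1}(F_{\mathrm R}(\phi))$ vanishes at $\phi_*$ and has derivative $1+F_{\mathrm R}'(\phi_*)/|F_*'(\phi_*)|$ there. This proves (iv).

When $\Sigma=I_p$, eliminating $\nu$ from \eqref{eq:nu} gives
\[
\SNR^2=\frac{\phi(1-F_{\mathrm R})}{F_{\mathrm R}(1-\phi+\phi F_{\mathrm R})}.
\]
The right side is decreasing in $F_{\mathrm R}\in(0,1)$. From \eqref{eq:curve}, we have $1-F_*=-\pi\cos(\pi\phi)/J(\phi)$ and $1-\phi+\phi F_*=\sin(\pi\phi)/J(\phi)$. So, for $\phi>1/2$, the inequality $F_{\mathrm R}<F_*$ is the condition of Theorem \ref{thm:iso}, and likewise for the reverse inequality. For $\phi\le1/2$ both conditions hold automatically.\qed

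\subsection{Proof of Corollary \ref{cor:prior}}

The posterior mean is a function of $(X^\top X,X^\top Y)$, and its residual is $r=\EE[E\mid X,Y]$. By Jensen's inequality,
\[
\|P_{\col X}r\|^2/p\le\EE\big[\|P_{\col X}E\|^2/p\mid X,Y\big].
\]
The right side converges to $\sigma^2$ in $L^1$, so $F_n\le1+o_P(1)$. Since $F_*(\phi)>1$ for $\phi<1/2$, Theorem \ref{thm:threshold} applies. For each $\phi\in(1/2,1)$, Theorem \ref{thm:iso} with a small $\SNR$ gives a counterexample.

For part (ii), take $\tilde\beta=\beta$ in Theorem \ref{thm:cubic}. Then $F=1$ and $\epsilon=\phi-1/2$.\qed

\subsection{Proof of Theorem \ref{thm:mix}}

(i) Let $r$ be the ridge residual, and let $S$ have rows $r_{i+1}e_i^\top-r_ie_{i+1}^\top$ for $1\le i\le p$, where $e_i$ are the standard basis vectors. Then $Sr=0$. If $SX\theta=0$, then $X\theta$ is a multiple of $r$ on the first $p+1$ coordinates. The first $p+1$ rows of $(X,r)$ are independent, so $\theta=0$. Hence $SX$ is invertible, and $\hat\beta^S=\br+(SX)^{-1}Sr=\br$.

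(ii) Now $Y=X\hat\beta$, so $\hat\beta^S=(SX)^+SX\hat\beta$ is the orthogonal projection of $\hat\beta$ onto the row space of $SX$. This can be any subspace of the row space of $X$. The projections fill the sphere in that row space with center $\hat\beta/2$ and radius $\|\hat\beta\|/2$. Since $\br$ lies in the same row space, the smallest excess risk is $(\|\hat\beta\|/2-\|\br-\hat\beta/2\|)^2$.

From $\br=X^\top r/(n\lambda)$ and $X(\hat\beta-\br)=r$ we get
\[
\|\br-\hat\beta/2\|^2=\frac{\|\hat\beta\|^2}{4}-\ip{\br}{\hat\beta-\br}=\frac{\|\hat\beta\|^2}{4}-\frac{\|r\|^2}{n\lambda}.
\]
By \eqref{eq:cov} and \eqref{eq:mp}, $\|r\|^2/(n\lambda)\to\sigma^2/\nu$ in probability. Finally, $\|\hat\beta\|^2=Y^\top(XX^\top)^{-1}Y$ has conditional mean $\alpha^2n/p+\sigma^2\tr(XX^\top)^{-1}\to\rho$ and conditional variance $O_P(1/n)$. Substituting these limits gives the formula.\qed

\end{document}
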